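\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{myexa}{Example}

\begin{document}

\begin{center}
{\sc Universal Consistency of the Bayes Estimator of a Regression Curve}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.4cm}
\begin{quote}
{\small {\sc Abstract.} The Bayes estimator of a regression curve is known to be strongly consistent outside a null set of the prior. We show that the exceptional set can be empty among all distributions with an integrable response. On every standard Borel covariate space there is an explicit Gaussian prior whose Bayes estimator, which is linear and admissible, converges almost surely, both at almost every point and in $L^1$, whenever $E|Y|<\infty$. More generally, if a Gaussian prior has a dense reproducing kernel space and its Bayes estimator averages the responses, then that estimator is strongly consistent at every distribution: in $L^p$ under a $p$-th moment, $p\ge1$, and pointwise under a second moment. The exponent 2 is optimal for this class. Another prior gives universal pointwise consistency for the conditional distribution and the conditional density as well.}
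\end{quote}

\vspace{2ex}
\noindent{\em AMS Subject Class.} (2020): 62F15, 62G08, 62G20, 62C15.\\
{\em Key words and phrases:} Bayesian estimation of a regression curve, posterior predictive distribution, strong universal pointwise consistency, Dirichlet space.

\section{Introduction.}

Nogales (2022a) identifies the Bayes estimator of a regression curve as the regression curve of the posterior predictive distribution. Nogales (2022b) deduces from the theorems of L\'evy and Doob that it converges almost surely at almost every value of the covariate, and that its Bayes risk tends to 0. These conclusions are averaged over the prior. They give no guarantee at any particular distribution that is not an atom of the prior, and the exceptional set in Doob's theorem can be very large (Freedman (1965), Diaconis and Freedman (1986)).

Frequentist estimators need no exceptional set. Stone (1977) obtained consistency in mean at every distribution, and Devroye (1981) obtained pointwise versions. Algoet and Gy\"orfi (1999) and Walk (2001) reached almost sure pointwise consistency under the sole condition $E|Y|<\infty$, with truncated, modified or recursive local averages. Their smoothing parameters are tuned to the sample size, whereas a prior is chosen once. We ask whether a Bayes estimator can do as well.

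Theorem 2 shows that it can, on any standard Borel covariate space and for every distribution with $E|Y|<\infty$. The prior is a Gaussian random effects prior. Its Bayes estimator is linear, untruncated and admissible at each sample size. The proof rests on Theorem 1, which covers all Gaussian priors with a dense reproducing kernel space whose Bayes estimator averages the responses. For these priors the conclusions of Nogales (2022b), and Doob's maximal inequality, hold at every distribution with finite variance. No smoothness of the curve is assumed, and the design and the error law are otherwise arbitrary. Theorem 3 is more elementary and treats the whole conditional distribution, with a different prior and a nonlinear estimator.

Earlier Bayesian results at a fixed distribution mostly follow Schwartz (1965) and concern integrated distances under conditions on the model; see Barron et al. (1999) and Ghosal and van der Vaart (2017). The closest in aim are Diaconis and Freedman (1993) and Coram and Lalley (2006), who allow measurable curves for binary responses. For Gaussian priors see Choi and Schervish (2007) and van der Vaart and van Zanten (2011). Pointwise results for curves in the reproducing kernel space are in Vazquez and Bect (2009) and Koepernik and Pfaff (2021). Allison et al. (2026) prove a weak form of universal pointwise consistency for nearest neighbour approximations of Gaussian process regression. Christmann and Steinwart (2007) prove weak universal consistency of kernel ridge regression with a heavier penalty than the Bayesian one, and Mourtada and Rosasco (2022) give mean square bounds that cover the Bayesian penalty. We know of no earlier prior whose Bayes estimator was shown to be strongly pointwise consistent at every distribution with an integrable response.

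Several ideas are borrowed. Proposition 1 is the criterion of Beurling and Deny (1959). Lemma 2 uses a leave-two-out computation of the kind found in Rogers and Wagner (1978). Lemma 3 is a variational relative of the filling scheme proof of Hopf's maximal inequality (see Krengel (1985)). The count of large weights in Section 4 is suggested by Jamison et al. (1965), and Proposition 2 adapts the stepwise Bayes method of Hsuan (1979). Examples, including two that show the limits of Theorem 1, follow the main results. An appendix collects standard facts.

\section{The framework.}

Let $(\Omega_1,\mathcal A_1)$ be a standard Borel space. We write $(X,Y)$ for the pair called $(X_1,X_2)$ in Nogales (2022b). Its distribution $R$ on $\Omega_1\times\mathbb R$ is arbitrary, $\mu$ is the distribution of $X$, and $r(x):=E(Y|X=x)$ when $E|Y|<\infty$. The sample $(X_i,Y_i)_{i\ge1}$ has distribution $R^{\mathbb N}$, and $N_n(A)$ is the number of $i\le n$ with $X_i\in A$. Let
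$$\Pi_R:=R^{\mathbb N}\otimes\mu$$
be the joint distribution of the sample and the point $x$ where the curve is estimated. Unlike the measure $\Pi_{\mathbb N}$ of Nogales (2022b), it does not involve the prior.

Let $k$ be a measurable covariance function on $\Omega_1$ with $\kappa:=\sup_xk(x,x)<\infty$ and with separable reproducing kernel Hilbert space $(H,\|\cdot\|)$. Put $k_x:=k(x,\cdot)$. Let $F=\sum_l\xi_le_l$, where $(e_l)$ is an orthonormal basis of $H$ and the $\xi_l$ are independent $N(0,1)$. Under the {\em Gaussian prior with covariance $k$}, the distribution of $X$ is drawn from any prior, independently of $F$, and $Y$ given $X=x$ is $N(F(x),1)$. An error variance $\sigma^2$ is covered by replacing $k$ with $k/\sigma^2$. The letter $C$ denotes constants that, in Section 3, depend only on $\kappa$.

For a finite list $D=(z_1,\dots,z_n)$ of points, with repetitions allowed, put
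$$V_D:=\Big(I+\sum_ik_{z_i}\otimes k_{z_i}\Big)^{-1},\qquad c_D(x,z):=\langle k_x,V_Dk_z\rangle .$$
This is the posterior covariance function. It is symmetric and bounded by $\kappa$. We write $V_n$ and $c_n$ when $D=(X_1,\dots,X_n)$. Under the prior the covariates are independent of $F$, so the posterior predictive regression curve is
\begin{equation}\label{est}
m_n^*(x)=\sum_{i\le n}c_n(x,X_i)Y_i .
\end{equation}
We always use this version, given by Bayes' formula, so nothing is gained by altering the estimator on null sets. The Appendix recalls the following three facts. For $f\in H$,
\begin{equation}\label{rep}
f(x)-\sum_ic_D(x,z_i)f(z_i)=(V_Df)(x),\qquad |(V_Df)(x)|^2\le\|f\|^2c_D(x,x).
\end{equation}
If $D'$ is $D$ with one more point $z'$, then
\begin{equation}\label{upd}
c_{D'}(x,z)=c_D(x,z)-\frac{c_D(x,z')c_D(z',z)}{1+c_D(z',z')},\qquad
c_{D'}(x,z')=\frac{c_D(x,z')}{1+c_D(z',z')}.
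\end{equation}
If $N\ge1$ points of $D$ satisfy $\|k_{z_i}-k_x\|\le\delta$, then
\begin{equation}\label{var}
c_D(x,x)\le\delta^2+1/N .
\end{equation}
Since $H$ is separable, $k_x$ lies in the support of the distribution of $k_X$ for $\mu$-almost every $x$. Hence (\ref{var}) gives
\begin{equation}\label{zero}
\lim_nc_n(x,x)=0,\qquad\Pi_R\hbox{-a.e.}
\end{equation}

We consider two conditions on the prior.
\begin{itemize}
\item[(A)] Whatever the covariates, $m_n^*$ takes values in $[0,1]$ if all the responses do.
\item[(D)] $H$ is dense in $L^1(\mu)$ for every probability measure $\mu$.
\end{itemize}
Condition (A) says that $m_n^*(x)$ is a weighted average of the responses and the prior mean 0.

\begin{myprop}
Condition (A) holds if and only if $T\circ f\in H$ and $\|T\circ f\|\le\|f\|$ for all $f\in H$ and all 1-Lipschitz $T:\mathbb R\to\mathbb R$ with $T(0)=0$. In that case, for every list $D'$ containing $D$,
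\begin{equation}\label{pos}
0\le c_{D'}(x,z)\le c_D(x,z),\qquad\sum_ic_D(x,z_i)\le1 .
\end{equation}
\end{myprop}

\begin{proof}
The function $m_n^*$ is the unique minimizer of $\|f\|^2+\sum_i(f(X_i)-Y_i)^2$. If the contraction property holds and all $Y_i\in[0,1]$, clipping $f$ to $[0,1]$ increases neither term. This gives (A).

Conversely, (A) means that the weights $c_D(x,z_i)$ are nonnegative with sum at most 1. The second formula in (\ref{upd}) then gives $c_D\ge0$ everywhere, and the first gives the rest of (\ref{pos}). Take a finite set with Gram matrix $\Gamma$ and repeat each of its points $N$ times. The matrix $W=N\Gamma(I+N\Gamma)^{-1}$ has entries $Nc_D(x,z)$, so it is symmetric and nonnegative, with row sums at most 1. Therefore
$$f^\top(\Gamma+I/N)^{-1}f=\frac N2\sum_{x,z}W_{xz}(f(x)-f(z))^2+N\sum_x\Big(1-\sum_zW_{xz}\Big)f(x)^2$$
does not increase when $f$ is replaced by $T\circ f$. The supremum of the left side over $N$ and the finite sets is $\|f\|^2$, and it is infinite for $f\notin H$.
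\end{proof}

Both conditions can be met on any $\Omega_1$. Let $\mathcal P_0=\{\Omega_1\},\mathcal P_1,\dots$ be nested finite partitions that generate $\mathcal A_1$, and let $A_l(x)$ be the cell of $\mathcal P_l$ containing $x$. For summable $v_l>0$, the {\em hierarchical prior} has
$$F(x)=\sum_{l\ge0}\sqrt{v_l}\,\xi_{l,A_l(x)},\qquad k(x,z)=\sum_{l\ge0}v_l\,1\{A_l(x)=A_l(z)\}.$$
Here $\|f\|^2$ is the minimum of $\sum_{l,A}a_{l,A}^2/v_l$ over the representations $f(x)=\sum_la_{l,A_l(x)}$. Applying $T$ to the partial sums gives a representation of $T\circ f$ whose coefficients are no larger in absolute value, so (A) holds. Condition (D) holds because $H$ contains the indicators of all cells. In fact $\|1_A\|^2\le1/v_l$ for $A\in\mathcal P_l$.

\section{Consistency at every distribution.}

Throughout this section we assume (A) and (D). Under a fixed $R$ the sequence $m_n^*(x)$ need not be a martingale, and we need a substitute for the maximal inequality. Put
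$$a_n(x):=E\int c_n(x,z)^2d\mu(z),\qquad \Lambda(x):=\sup_{n\ge1}\,n\int c_n(x,z)\,d\mu(z),\qquad K:=\kappa(1+\kappa).$$
It matters that the next two lemmas hold at every $x$.

\begin{mylemma}
The sequence $(a_n(x))_{n\ge0}$ is nonincreasing and
$$\sum_{m\ge n}a_m(x)\le(1+\kappa)Ec_n(x,x)\le K .$$
In particular $a_n(x)\le K/(n+1)$ and $\sum_{j\ge0}2^ja_{2^j}(x)\le2K$.
\end{mylemma}

\begin{proof}
Monotonicity follows from (\ref{pos}). By (\ref{upd}),
$$c_m(x,X_{m+1})^2\le(1+\kappa)[c_m(x,x)-c_{m+1}(x,x)].$$
Take expectations and sum.
\end{proof}

\begin{mylemma}
$E\Lambda(x)^2\le C$ for every $x$.
\end{mylemma}

\begin{proof}
Fix $n=2^j$ with $j\ge1$. Let $c^i$ and $c^{il}$ be the covariances obtained from $X_1,\dots,X_n$ by deleting $X_i$, or both $X_i$ and $X_l$. Put
$$\eta_i:=c^i(x,X_i)-\int c^i(x,z)\,d\mu(z),$$
and define $\eta_i^l$ in the same way from $c^{il}$. By (\ref{upd}), $c^i(x,X_i)\le(1+\kappa)c_n(x,X_i)$. So (\ref{pos}) gives
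\begin{equation}\label{loo}
n\int c_n(x,z)\,d\mu(z)\le\sum_i\int c^i(x,z)\,d\mu(z)\le1+\kappa+\Big|\sum_i\eta_i\Big|.
\end{equation}
Clearly $E\eta_i^2\le a_{n-1}(x)$. Let $l\ne i$. Both $\eta_i$ and $\eta_i^l$ integrate to 0 in $X_i$, and $\eta_i^l$ does not depend on $X_l$. The same holds with $i$ and $l$ exchanged. By symmetry and (\ref{upd}),
$$E\eta_i\eta_l=E(\eta_i-\eta_i^l)(\eta_l-\eta_l^i)\le E(\eta_i-\eta_i^l)^2\le E\big[c^{il}(x,X_l)^2c^{il}(X_l,X_i)^2\big].$$
Split the other $n-2$ points into two groups of size $q=n/2-1$. By (\ref{pos}), the last expression can only increase if the first factor is computed from the first group alone and the second factor from the second group alone. Integrating the second factor over its group and $X_i$ gives $a_q(X_l)\le2K/n$. Hence $E\eta_i\eta_l\le2Ka_q(x)/n$, and
$$E\Big(\sum_i\eta_i\Big)^2\le(1+2K)\,n\,a_{n/2-1}(x).$$
By Lemma 1, the sum of the right side over $n=2,4,8,\dots$ is at most $4K(1+2K)$. So the supremum of (\ref{loo}) over these $n$ has second moment at most $C$. Since $c_n$ is nonincreasing, the other $n\ge2$ cost a factor 2. The term $n=1$ is at most $\kappa$.
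\end{proof}

The next lemma is deterministic. It gives a single maximal function that works for all designs.

\begin{mylemma}
For every nonnegative $g\in L^1(\mu)$ there is a measurable $g^*:\Omega_1\to[0,\infty]$ such that, for all $x$ with $g^*(x)<\infty$ and all finite lists $D$,
$$\int c_D(x,z)g(z)\,d\mu(z)\le g^*(x)\int c_D(x,z)\,d\mu(z).$$
Moreover $\mu(g^*>t)\le t^{-1}\int g\,d\mu$ for $t>0$, and $\int (g^*)^2d\mu\le8\int g^2d\mu$.
\end{mylemma}

\begin{proof}
For $t>0$ let $u$ minimize
$$J(f):=\tfrac12\|f\|^2-\int(g-t)f\,d\mu$$
on the closed convex cone $\{f\in H:f\ge0\}$. The minimizer exists because $|f|\le\sqrt\kappa\,\|f\|$ makes the linear term continuous. Put $O_t:=\{u>0\}$.

The function $V_Dk_x=c_D(x,\cdot)$ belongs to the cone, so the derivative of $J$ at $u$ in this direction is nonnegative. With (\ref{rep}) and (\ref{pos}) we get
$$\int c_D(x,z)(g(z)-t)\,d\mu(z)\le\langle u,V_Dk_x\rangle=u(x)-\sum_ic_D(x,z_i)u(z_i)\le u(x).$$
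Thus the first assertion holds with $g^*(x):=\inf\{t\in\mathbb Q,\ t>0:x\notin O_t\}$.

By Proposition 1, $(u-\varepsilon)^+$ lies in the cone and has norm at most $\|u\|$. So $J((u-\varepsilon)^+)\ge J(u)$ implies $\int(g-t)\min(u,\varepsilon)\,d\mu\ge0$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$t\,\mu(O_t)\le\int_{O_t}g\,d\mu,\qquad\hbox{and hence}\qquad\mu(O_t)\le\frac2t\int_{\{g>t/2\}}g\,d\mu .$$
Now $\{g^*>t\}\subset O_t$ for rational $t$, and $\mu(g^*>t)$ is right-continuous in $t$. The first inequality gives the weak bound. The second, integrated against $2t\,dt$, gives the $L^2$ bound.
\end{proof}

For a measurable function $w$ on $\Omega_1\times\mathbb R$ write
$$M_nw(x):=\sum_{i\le n}c_n(x,X_i)w(X_i,Y_i).$$
Let $\psi(t):=\min(1,t^2)$. We say that $w\ge0$ satisfies (S) if
\begin{equation}\tag{S}
\sum_{j\ge0}2^j\int\psi\big(c_{2^j}(x,z)w(z,y)\big)\,dR(z,y)<\infty,\qquad\Pi_R\hbox{-a.e.}
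\end{equation}
The observations with odd and with even indices form two independent samples $(X_i',Y_i')$ and $(X_i'',Y_i'')$ from $R$. Let $c_n',\Lambda'$ and $c_n'',\Lambda''$ be computed from them.

\begin{mylemma}
Let $w\ge0$ be $R$-integrable and $g(x):=E(w(X,Y)|X=x)$.

(i) If $w$ satisfies (S), then $\limsup_nM_nw\le2(\Lambda'+\Lambda'')g^*$, $\Pi_R$-a.e.

(ii) Both $E\limsup_n\int M_nw\,d\mu$ and $\limsup_nE\int M_nw\,d\mu$ are at most $C\int w\,dR$.

(iii) $E\int\sup_n(M_nw)^2d\mu\le C\int w^2dR$.
\end{mylemma}

\begin{proof}
For $2^{j+1}\le n<2^{j+2}$, each parity occurs between $2^j$ and $2^{j+1}$ times among the first $n$ indices. By (\ref{pos}), $M_nw\le U_j'+U_j''$, where
$$U_j'(x):=\sum_{i\le2^{j+1}}c'_{2^j}(x,X_i'')w(X_i'',Y_i'')$$
and $U_j''$ is defined by exchanging the two samples. It suffices to treat $U_j'$. Given the odd sample and $x$, it is a sum of independent terms, and by Lemma 3 its conditional mean is at most $2\Lambda'(x)g^*(x)$.

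(i) Condition (S) also holds for $c'$. Fix an odd sample and a point $x$ for which the series converges. By the Borel--Cantelli lemma, only finitely many of the sums $U_j'(x)$ contain a term larger than 1. Replace such terms by 0. The new sums have means at most $2\Lambda'(x)g^*(x)$ and summable variances, so their deviations from their means tend to 0 almost surely.

(ii) We have
$$\int U_j'\,d\mu\le2^{-j}\sum_{i\le2^{j+1}}\Lambda'(X_i'')w(X_i'',Y_i'').$$
Given the odd sample, the right side has mean $2\int\Lambda'g\,d\mu$, and it converges to this value by the strong law of large numbers. By Lemma 2, $E\int\Lambda'g\,d\mu\le C\int w\,dR$.

(iii) By Lemmas 2 and 3, $E\int(\Lambda'g^*)^2d\mu\le C\int w^2dR$. By Lemma 1, the squared deviations of the $U_j'$ from their conditional means have total $\Pi_R$-integral at most
$$\int\sum_j2^{j+1}a_{2^j}(z)\,w(z,y)^2\,dR(z,y)\le4K\int w^2dR .$$
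Finally, $M_1w\le w(X_1,Y_1)$.
\end{proof}

\begin{mylemma}
A function $w\ge0$ satisfies (S) in each of the following cases:

(i) $\int w^2dR<\infty$;

(ii) $\int w\log^+w\,dR<\infty$ and, for some $\beta>0$,
\begin{equation}\label{poly}
Ec_n(x,x)=O(n^{-\beta})\quad\hbox{for $\mu$-almost every }x .
\end{equation}
\end{mylemma}

\begin{proof}
(i) By Lemma 1 and $\psi(t)\le t^2$, the series has $\Pi_R$-integral at most $2K\int w^2dR$.

(ii) Split the $j$-th integral according to whether $w\le2^{j\beta/4}$. For almost every $x$, the first part has expectation at most $2^{j\beta/2}2^ja_{2^j}(x)$, which is $O(2^{-j\beta/2})$ by Lemma 1. For the second part use $\psi(t)\le t$ and Lemma 2. Its $\Pi_R$-integral is at most $C\int w\,1\{w>2^{j\beta/4}\}\,dR$, which is summable in $j$.
\end{proof}

Bounded noise is handled by comparison with the Bayesian martingale.

\begin{mylemma}
If $e$ is bounded and $E(e(X,Y)|X)=0$, then $M_ne\to0$, $\Pi_R$-a.e.
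\end{mylemma}

\begin{proof}
Fix covariates and a point $x$ for which (\ref{zero}) holds. The variables $\epsilon_i=e(X_i,Y_i)$ are then independent, centered and bounded by some $b$. For a real sequence $t$ put
$$\Phi_N(t):=\sup_{n\ge N}\Big|\sum_{i\le n}c_n(x,X_i)t_i\Big|^2,$$
a convex function of $t$. Choose signs $s_i$, independently for different $i$, with $E(s_i|\epsilon_i)=\epsilon_i/b$. They are symmetric. Multiplying them by independent half-normal variables gives independent $N(0,1)$ variables $\gamma_i$ with $E(\gamma_i|\epsilon)=\sqrt{2/\pi}\,\epsilon_i/b$.

Let $F$ be drawn from the prior independently of $\gamma$, and put
$$Z_n:=\sum_{i\le n}c_n(x,X_i)(F(X_i)+\gamma_i).$$
This is the martingale of posterior means of $F(x)$, and $E(Z_n-F(x))^2=c_n(x,x)$. Also $E(Z_n-F(x)|\gamma)=\sum_{i\le n}c_n(x,X_i)\gamma_i$. Jensen's inequality, used twice, and Doob's inequality give
$$E\Phi_N(\epsilon)\le\frac{\pi b^2}2E\Phi_N(\gamma)\le\frac{\pi b^2}2E\sup_{n\ge N}(Z_n-F(x))^2\le\frac{9\pi b^2}2c_N(x,x).$$
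Since $\Phi_N(\epsilon)$ is nonincreasing in $N$, it tends to 0 almost surely.
\end{proof}

We can now prove pointwise convergence. Suppose that $E|Y|<\infty$ and that $|y|$ satisfies (S). For $b>0$ let $r_b(x):=E(Y1\{|Y|\le b\}|X=x)$. For $f\in H$ write
$$y=f(x)+e(x,y)+\rho(x,y),$$
where
$$e:=y1\{|y|\le b\}-r_b(x),\qquad \rho:=r_b(x)-f(x)+y1\{|y|>b\}.$$
The function $w:=|\rho|$ is at most $|y|$ plus a constant. It satisfies (S), by Lemma 5 (i) and the inequality $\psi(s+t)\le2\psi(s)+2\psi(t)$. With $g$ as in Lemma 4 we have $|r-f|\le g$. Also $M_nf\to f$ by (\ref{rep}) and (\ref{zero}), and $M_ne\to0$ by Lemma 6. So Lemma 4 (i) gives
$$\limsup_n|m_n^*-r|\le g+2(\Lambda'+\Lambda'')g^*,\qquad\Pi_R\hbox{-a.e.}$$
By (D), we can choose a sequence of pairs $(b,f)$ along which $\int g\,d\mu\to0$. The right side then tends to 0 in $\Pi_R$-probability, by Lemmas 2 and 3. The left side does not depend on $(b,f)$, so it vanishes almost everywhere.

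For convergence in $L^p$, suppose only that $E|Y|^p<\infty$ with $1\le p<\infty$. Let $m^*_{n,b}$ be the estimator computed from the responses $Y_i1\{|Y_i|\le b\}$. It is bounded by $b$, and we have just seen that it converges to $r_b$, $\Pi_R$-a.e. Hence $\int|m^*_{n,b}-r_b|^pd\mu\to0$ almost surely and in mean. With $w_b:=|y|^p1\{|y|>b\}$, Jensen's inequality and (\ref{pos}) give
$$|m_n^*-m_{n,b}^*|^p\le M_nw_b,\qquad\int|r-r_b|^pd\mu\le\int w_b\,dR .$$
By Lemma 4 (ii), both $E\limsup_n\int|m_n^*-r|^pd\mu$ and $\limsup_nE\int|m_n^*-r|^pd\mu$ are at most $3^pC\int w_b\,dR$. This tends to 0 as $b\to\infty$. Together with Lemmas 4 (iii) and 5, these arguments prove the first theorem.

\begin{mytheo}
Let $m_n^*$ be the Bayes estimator for a Gaussian prior satisfying (A) and (D), and let $R$ be any distribution with $E|Y|<\infty$.

(i) If $E|Y|^p<\infty$ with $1\le p<\infty$, then $\int|m_n^*-r|^pd\mu\to0$, almost surely and in mean.

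(ii) If $|y|$ satisfies (S), then $m_n^*(x)\to r(x)$, $\Pi_R$-a.e. This is the case whenever $EY^2<\infty$. It is also the case when $E|Y|\log^+|Y|<\infty$ and (\ref{poly}) holds.

(iii) $E\int\sup_n|m_n^*|^2d\mu\le C\,EY^2$, where $C$ depends only on $\kappa$.
\end{mytheo}

\section{Integrable responses.}

Example 3 below shows that no moment of order less than 2 gives pointwise convergence for all the priors of Theorem 1. We now exhibit one prior for which the first moment suffices.

Since $\mathcal A_1$ is countably generated, we can choose the partitions $\mathcal P_l$ so that each cell splits into at most two cells at the next level. Take the hierarchical prior with
\begin{equation}\label{prior}
v_l=1/\tau_l,\qquad\tau_l:=2^{2^l}.
\end{equation}
Then $\tau_{l+1}=\tau_l^2$ and $\kappa<1$. If $x$ and $x'$ lie in one cell of $\mathcal P_{l+2}$, then $\|k_x-k_{x'}\|^2\le2\sum_{i\ge l+3}v_i\le4/\tau_{l+3}$. Thus, for all $n$ and $z$,
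\begin{equation}\label{osc}
|c_n(x,z)-c_n(x',z)|\le\|k_x-k_{x'}\|\le2/\tau_{l+2}.
\end{equation}
Call $A\in\mathcal P_{l+2}$ {\em heavy} if $\mu(A)\ge4^{-l}$. Let $G_l$ be the union of the heavy cells of $\mathcal P_{l+2}$, and put $G^L:=\bigcap_{l\ge L}G_l$. Since $\mu(G_l^c)\le2^{2-l}$, we have $\mu(G^L)\to1$.

\begin{mylemma}
Almost surely, for all sufficiently large $L$, all $z\in\Omega_1$ and all $y>0$,
$$S_L(z,y):=\sum_{j\ge0}2^j\mu\{x\in G^L:c_{2^j}(x,z)>1/y\}\le129\,\tau_L\,y .$$
\end{mylemma}

\begin{proof}
The series $\sum_l2^{l+2}\sum_{n\ge\tau_l}\exp(-n4^{-l}/8)$ converges. By Chernoff's bound and the Borel--Cantelli lemma, almost surely, for all large $l$,
\begin{equation}\label{count}
N_n(A)\ge n\mu(A)/2\quad\hbox{for all heavy }A\in\mathcal P_{l+2}\hbox{ and all }n\ge\tau_l .
\end{equation}
Take $L\ge1$ so large that (\ref{count}) holds and $6\cdot4^l/\tau_{l-1}\le1/4$ for all $l\ge L$. Suppose first that $y\ge\tau_L$. Choose $l\ge L$ with $\tau_l\le y<\tau_{l+1}$, and put $n_0:=\tau_l$.

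For $B\in\mathcal P_{l-1}$ let
$$h_B:=\sum_{i\le n_0}1_B(X_i)c_{n_0}(\cdot,X_i).$$
By (\ref{pos}), $h_B\ge0$ and $\sum_Bh_B\le1$. For $x\in G_l$, formulas (\ref{rep}), (\ref{var}), (\ref{osc}) and (\ref{count}) give
$$|1_B(x)-h_B(x)|^2\le\tau_{l-1}\Big(\frac4{\tau_{l+3}}+\frac{2\cdot4^l}{\tau_l}\Big)\le\frac14 .$$
So $h_B\ge1/2$ on $B\cap G_l$. For $n\ge n_0$ we have
$$V_n^{-1}h_B=\sum_{i\le n_0}1_B(X_i)k_{X_i}+\sum_{n_0<i\le n}h_B(X_i)k_{X_i}.$$
Applying $V_n$ and evaluating at $z$ gives a bound that is uniform in $n\ge n_0$:
\begin{equation}\label{budget}
\sum_{i\le n,\ X_i\in B\cap G_l}c_n(z,X_i)\le2h_B(z).
\end{equation}

Let $A\subset B$ be a heavy cell of $\mathcal P_{l+2}$, let $n\ge n_0$, and suppose that $c_n(x,z)>1/y$ for some $x\in A$. Since $2/\tau_{l+2}\le1/(2y)$, (\ref{osc}) gives $c_n(\cdot,z)\ge1/(2y)$ on all of $A$. Then (\ref{count}) and (\ref{budget}) imply
$$n\mu(A)\le8y\,h_B(z).$$
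The sum of $n\mu(A)$ over the powers of two $n$ that satisfy this inequality is at most $16y\,h_B(z)$. Each $B$ contains at most 8 cells of $\mathcal P_{l+2}$, so the terms of $S_L(z,y)$ with $2^j\ge n_0$ add up to at most $128y$. The other terms add up to less than $n_0\le y$. Hence $S_L(z,y)\le129y$.

For $1<y<\tau_L$ use $S_L(z,y)\le S_L(z,\tau_L)$. For $y\le1$ we have $S_L(z,y)=0$, because $\kappa<1$.
\end{proof}

Since $\psi(s)=\int_0^12t\,1\{s>t\}\,dt$ for $s\ge0$, the lemma gives, for $y\ne0$,
$$\sum_j2^j\int_{G^L}\psi\big(c_{2^j}(x,z)|y|\big)\,d\mu(x)=\int_0^12t\,S_L(z,|y|/t)\,dt\le258\,\tau_L|y| .$$
Integrate with respect to $R$ and let $L\to\infty$. It follows that, for the prior (\ref{prior}), $|y|$ satisfies (S) whenever $E|Y|<\infty$.

It remains to consider admissibility. A Bayes estimator is unique only up to null sets of the prior predictive distribution, and some distributions $R$ charge these sets. The usual argument is therefore not enough.

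\begin{myprop}
Fix $n$ and a Gaussian prior. Suppose that a measurable estimator $m$, based on $n$ observations, satisfies
$$E\int(m-r)^2d\mu\le E\int(m_n^*-r)^2d\mu$$
for every $R$ with $EY^2<\infty$. Then $m=m_n^*$ for every sample and every $x$.
\end{myprop}

\begin{proof}
Regard $\Delta:=m-m_n^*$ as a function of $\omega=((x_i,y_i)_{i\le n},x)$, and suppose that $\Delta(\omega_0)\ne0$. Let $\mu$ be uniform on the set of covariate values in $\omega_0$, including its last coordinate. Let $\alpha$ be counting measure on the set of its responses, $\lambda$ Lebesgue measure, and $\varphi$ the standard normal density.

For a path $F$ and small $\varepsilon>0$, define $R_{F,\varepsilon}$ as follows: $X$ has distribution $\mu$, and $Y$ given $X=x$ has density $\varphi(y-F(x))/Z(x)$ with respect to $\lambda+\varepsilon\alpha$. The normalizing constant satisfies $1\le Z(x)\le1+n\varepsilon$, and the regression curve satisfies $|r-F|\le n\varepsilon$. Expand
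$$\nu_\varepsilon:=(\mu\otimes(\lambda+\varepsilon\alpha))^n\otimes\mu=\sum_{s=0}^n\varepsilon^s\nu^{(s)},$$
with measures $\nu^{(s)}$ that do not depend on $\varepsilon$. Under $R_{F,\varepsilon}$, the $\nu_\varepsilon$-density of $\omega$ is $\ell\zeta$, where
$$\ell:=\prod_i\varphi(y_i-F(x_i)),\qquad\zeta:=\prod_iZ(x_i)^{-1}\in[1-n^2\varepsilon,1].$$

Write $E_F$ for the prior mean and put $q(\omega):=E_F\ell>0$. Then $\int q\,d\nu_1\le(1+n)^n$. Bayes' formula gives, at every $\omega$,
$$E_F[\ell(F(x)-m_n^*)]=0,\qquad E_F[\ell|F(x)-m_n^*|]\le\sqrt\kappa\,q .$$
Hence $|E_F[\ell\zeta(r(x)-m_n^*)]|\le b\varepsilon q$ with $b=n+n^2\sqrt\kappa$. Also $E_F[\ell\zeta]\ge q/2$ for small $\varepsilon$.

The prior mean of the risk of $m_n^*$ at $R_{F,\varepsilon}$ is finite, so that of $m$ is finite too. Their difference is
$$0\ge\int E_F\big[\ell\zeta\big(\Delta^2-2\Delta(r(x)-m_n^*)\big)\big]d\nu_\varepsilon\ge\int_{\{\Delta\ne0\}}q\,\Big(\frac{\Delta^2}4-4b^2\varepsilon^2\Big)d\nu_\varepsilon .$$
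Let $s$ be the least index with $\nu^{(s)}(\Delta\ne0)>0$. It exists because $\nu^{(n)}$ charges $\omega_0$. The last integral is at least $\frac14\varepsilon^s\int q\Delta^2d\nu^{(s)}-O(\varepsilon^{s+2})$, which is positive for small $\varepsilon$. This is a contradiction.
\end{proof}

Combining these facts with Theorem 1, we obtain the main result.

\begin{mytheo}
Let $(\Omega_1,\mathcal A_1)$ be any standard Borel space and let $m_n^*$ be the Bayes estimator of the regression curve for the hierarchical Gaussian prior (\ref{prior}).

(i) For every distribution $R$ with $E|Y|<\infty$,
$$\lim_nm_n^*(x)=E(Y|X=x),\qquad\Pi_R\hbox{-a.e.}$$

(ii) For every $1\le p<\infty$ and every $R$ with $E|Y|^p<\infty$, $\int|m_n^*-r|^pd\mu\to0$ almost surely and in mean.

(iii) For every $n$, $m_n^*$ is admissible for integrated squared error in the model of all distributions with $EY^2<\infty$.
\end{mytheo}

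\section{The conditional distribution.}

Gaussian priors do not learn the distribution of the errors. The Bayes estimators of the conditional distribution and the conditional density in Nogales (2022a) therefore call for another prior. We use a mixture of histograms, as in Diaconis and Freedman (1993). Following the sieve idea in Barron et al. (1999), fine histograms get very small weights.

Keep the binary partitions $\mathcal P_l$ of Section 4, and let $\gamma=N(0,1)$. Put $\mathcal B_0=\{\mathbb R\}$. For $l\ge1$, let $\mathcal B_l$ consist of $(-\infty,-l)$, $[l,\infty)$ and the intervals $[i2^{-l},(i+1)2^{-l})$ between them. Draw a level $l$ with probability $\pi_l\propto\exp(-2^{l^2})$. For each $A\in\mathcal P_l$, draw $(p_{A,B})_{B\in\mathcal B_l}$ uniformly from the simplex, independently. Given $X=x\in A$, let $Y$ have distribution $\sum_Bp_{A,B}\gamma(\cdot|B)$. The distribution of $X$ again has an independent prior.

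The posterior predictive conditional distribution is
$$P_n^*(\cdot|x)=\sum_l\pi_{l,n}P_{l,n}(\cdot|x),\qquad
P_{l,n}(\cdot|x):=\sum_{B\in\mathcal B_l}\frac{N_n(A_l(x),B)+1}{N_n(A_l(x))+|\mathcal B_l|}\,\gamma(\cdot|B).$$
Here $N_n(A,B)$ counts the observations in $A\times B$, and $\pi_{l,n}\propto\pi_lZ_{l,n}$, where $Z_{l,n}$ is the integrated likelihood of level $l$ relative to $\gamma^n$. We compare $P_{l,n}$ with
$$P_l(\cdot|x):=\sum_{B\in\mathcal B_l}\frac{R(A_l(x)\times B)}{\mu(A_l(x))}\,\gamma(\cdot|B)$$
and with the conditional distribution $R(\cdot|x)$ of $Y$, in four steps.

{\em High levels.} We have $Z_{0,n}=1$. Since $\gamma(B)\ge e^{-Cl^2}$ for $B\in\mathcal B_l$, we have $Z_{l,n}\le e^{Cnl^2}$. For $l>L_n:=2\sqrt{\log_2n}$ this gives
$$\pi_{l,n}\le\exp\big(1-2^{l^2}+Cl^22^{l^2/4}\big).$$
Thus $\sum_{l>L_n}(l+1)\pi_{l,n}\to0$. The mean of each $\gamma(\cdot|B)$, $B\in\mathcal B_l$, is at most $l+1$ in absolute value. So these levels are negligible both for $P_n^*$ and for its mean.

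{\em Estimation error.} There are $n^{o(1)}$ sets $A\times B$ and $A\times\mathbb R$ at levels $l\le L_n$. By Hoeffding's inequality, almost surely, for large $n$ all their empirical frequencies are within $n^{-1/3}$ of their probabilities. Moreover $\mu\{x:\mu(A_l(x))<4^{-l}\}\le2^{-l}$, so $\inf_l4^l\mu(A_l(x))>0$ for almost every $x$. At such a point, $P_{l,n}(\cdot|x)$ and $P_l(\cdot|x)$ differ by at most $n^{-1/3+o(1)}$ in total variation, uniformly in $l\le L_n$. The same is true of their means.

{\em Approximation.} For a dyadic rational $t$ and large $l$, $P_l((-\infty,t)|x)$ is the probability of $Y<t$ given $X\in A_l(x)$. By L\'evy's theorem, $P_l(\cdot|x)\to R(\cdot|x)$ weakly for almost every $x$. If $R\ll\mu\otimes\gamma$, the $\gamma$-density of $P_l$ is the conditional expectation of $dR/d(\mu\otimes\gamma)$ given $\mathcal P_l\times\mathcal B_l$. The theorems of L\'evy and Scheff\'e then give convergence in total variation. Finally, the mean of $P_l(\cdot|x)$ is $E(q_l(Y)|X\in A_l(x))$, where $q_l(y)$ is the mean of $\gamma$ conditioned on the cell of $\mathcal B_l$ containing $y$. We have $q_l(y)\to y$ and $|q_l(y)|\le|y|+1$. If $E|Y|<\infty$, the dominated form of L\'evy's theorem shows that these means tend to $r(x)$ almost everywhere.

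{\em Fixed levels.} By Stirling's formula and the strong law, almost surely,
$$\frac1n\log Z_{l,n}\to d_l:=\sum_{A\in\mathcal P_l,\,B\in\mathcal B_l}R(A\times B)\log\frac{R(A\times B)}{\mu(A)\gamma(B)} .$$
For $l'>l$, the difference $d_{l'}-d_l$ is the $\mu$-average of the Kullback--Leibler divergence of $P_{l'}(\cdot|x)$ from $P_l(\cdot|x)$. If it is positive for some $l'$, then $\pi_{l,n}\to0$. Otherwise $P_l=P_{l'}$ for all $l'>l$, and so $P_l(\cdot|x)=R(\cdot|x)$ almost everywhere.

Let $\delta_l(x)$ be the error of $P_l(\cdot|x)$ in the bounded Lipschitz metric or, when the corresponding hypothesis holds, in total variation or in the mean. We have shown that $\delta_l(x)\to0$ as $l\to\infty$, and that $\pi_{l,n}\delta_l(x)\to0$ for each fixed $l$. Hence $\sum_l\pi_{l,n}\delta_l(x)\to0$. Each of the three errors is convex in the distribution, so the first two steps complete the proof of the following theorem.

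\begin{mytheo}
For this prior and every distribution $R$, the following statements hold $\Pi_R$-a.e.

(i) $P_n^*(\cdot|x)\to R(\cdot|x)$ weakly.

(ii) If $Y$ has a conditional Lebesgue density given $X$, then the density of $P_n^*(\cdot|x)$ converges to it in $L^1(\mathbb R)$.

(iii) If $E|Y|<\infty$, then the mean of $P_n^*(\cdot|x)$ converges to $r(x)$.
\end{mytheo}

\section{Examples.}

The following bound is useful for checking (\ref{poly}). If $\|k_z-k_x\|\le\delta$ for all $z\in A$, then (\ref{var}) gives
\begin{equation}\label{ball}
Ec_n(x,x)\le\delta^2+E\frac{2+\kappa}{N_n(A)+1}\le\delta^2+\frac{2+\kappa}{n\mu(A)} .
\end{equation}

\begin{myexa}
The Brownian prior on $[0,1]$, with $k(x,z)=1+\min(x,z)$, has $\|f\|^2=f(0)^2+\int(f')^2$. The Mat\'ern prior on $\mathbb R$ has spectral density proportional to $(1+t^2)^{-s}$. For $s=1$ it is the Ornstein--Uhlenbeck prior, and $\|f\|^2$ is a multiple of $\int f^2+\int(f')^2$. For $1/2<s<1$, the L\'evy--Khintchine formula shows that $\|f\|^2$ is a multiple of
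$$\int f^2+\iint(f(x+t)-f(x))^2\,d\nu(t)\,dx$$
for a positive measure $\nu$. All these priors satisfy (A), by Proposition 1, and (D). The map $x\mapsto k_x$ is H\"older continuous, and $\liminf_{h\to0}\mu([x-h,x+h])/h>0$ for $\mu$-almost every $x$. So (\ref{ball}) gives (\ref{poly}).

Their Bayes estimators are therefore strongly $L^1$-consistent whenever $E|Y|<\infty$, and strongly pointwise consistent whenever $E|Y|\log^+|Y|<\infty$. We do not claim that the logarithm is optimal.
\end{myexa}

\begin{myexa}
On $[0,1]^d$ take the hierarchical prior with dyadic cubes and $v_l=2^{-\alpha l}$, $\alpha>0$. By the Borel--Cantelli lemma, $\inf_l2^{(d+1)l}\mu(A_l(x))>0$ almost everywhere. So (\ref{poly}) holds, and the conclusions of Example 1 are valid in every dimension.
\end{myexa}

\begin{myexa}
The exponent 2 in Theorem 1 (ii) cannot be lowered. Let $1\le p<q<2$, $a=1/(q-1)$ and $n_l=\lceil l^a\rceil$. Take $\Omega_1=\prod_{l\ge1}\{1,\dots,D_l\}$ with $D_1=2$ and $D_{l+1}=l^2(n_l+1)^2$. Let $\mu$ be uniform and let $\mathcal P_l$ consist of the cylinders of length $l$. Use the hierarchical prior with $v_0=1$ and $v_l=l^{-a}$. Let $Y$ be independent of $X$, with $P(|Y|>t)=t^{-q}$ for $t\ge1$, so that $E|Y|^p<\infty$.

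Fix $x$, and let $I_l$ be the set of indices of the first $n_l$ covariates in $A_l(x)$. With probability at least $1-l^{-2}$, these covariates and $x$ lie in distinct cells of $\mathcal P_{l+1}$. Almost surely this happens for all large $l$, and the corresponding sets $I_l$ are then disjoint.

For such $l$ and $i\in I_l$, neither $A_{l+1}(x)$ nor $A_{l+1}(X_i)$ contains an earlier covariate. Hence $m^*_{i-1}(X_i)=m^*_{i-1}(x)$, and $c_{i-1}(x,X_i)$ is the posterior variance of the sum of the effects of levels $0,\dots,l$ at $x$. Conditioning on all effects other than that of $A_l(x)$ shows that this variance is at least $1/(v_l^{-1}+n_l)\ge1/(2n_l)$. By (\ref{upd}) and the recursion (\ref{rec}) of the Appendix,
$$|m_i^*(x)-m_{i-1}^*(x)|\ge\frac{|Y_i-m_{i-1}^*(x)|}{2(1+\kappa)n_l}.$$
Since $\sum_ln_l^{1-q}=\infty$, almost surely there are infinitely many $l$ with $|Y_i|>n_l$ for some $i\in I_l$. So, for every $x$, the sequence $m_n^*(x)$ almost surely has no finite limit.
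\end{myexa}

\begin{myexa}
Condition (A) cannot be dropped from Theorem 1 (ii), even with normal errors. By a theorem of Olevskii and Ulyanov, every complete orthonormal system of $L^2[0,1]$ has an ordering in which the expansion of some $f\in L^2$ diverges almost everywhere (see Olevskii (1975)). Apply this to the cosine basis. Let $(e_l)$ be that ordering and $f_l$ the partial sums. Take $X$ uniform, $Y=f(X)$ plus an independent $N(0,1)$ error, and $k(x,z)=\sum_lv_le_l(x)e_l(z)$ with $v_l>0$ chosen inductively. Then $H$ is uniformly dense in $C[0,1]$, so (D) holds.

If only $v_1,\dots,v_l$ are kept, the strong law shows that the estimator converges uniformly to $f_l$. Choose $n_l>n_{l-1}$ so that at sample size $n_l$ the uniform distance is below $1/l$ with probability at least $1-2^{-l}$. At a fixed sample size the estimator depends continuously on $k$ in the supremum norm. So we may require $\sum_{i>l}v_i$ to be so small that $\sup_x|m^*_{n_l}(x)-f_l(x)|<2/l$ with probability at least $1-2^{1-l}$. By the Borel--Cantelli lemma, $m_n^*$ diverges $\Pi_R$-a.e.
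\end{myexa}

\section{Appendix.}

We recall the standard facts used above. For any function $f$ on $\Omega_1$,
$$\|f\|^2=\sup\Big\{2\sum_ia_if(z_i)-\sum_{i,j}a_ia_jk(z_i,z_j)\Big\},$$
where the supremum is over finite families of points and real coefficients. It is finite exactly when $f\in H$. This is the fact used at the end of the proof of Proposition 1.

Let $\Gamma$ be the Gram matrix of $D$ and $\mathbf k(x)=(k(x,z_i))_i$. Given observations $y_i$ of $F(z_i)$ with independent $N(0,1)$ errors, $F$ is Gaussian with mean and covariance
$$\mathbf k(x)^\top(I+\Gamma)^{-1}y,\qquad k(x,z)-\mathbf k(x)^\top(I+\Gamma)^{-1}\mathbf k(z).$$
By the Woodbury identity these equal $\sum_ic_D(x,z_i)y_i$ and $c_D(x,z)$. The mean is the function $V_D\sum_iy_ik_{z_i}$, which minimizes $\|f\|^2+\sum_i(f(z_i)-y_i)^2$.

The identity in (\ref{rep}) is $f=V_DV_D^{-1}f$. The bound in (\ref{rep}) is the Cauchy--Schwarz inequality for the operator $0\le V_D\le I$. The Sherman--Morrison formula gives (\ref{upd}) and the recursion
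\begin{equation}\label{rec}
m_n^*(x)=m_{n-1}^*(x)+c_n(x,X_n)\big(Y_n-m_{n-1}^*(X_n)\big).
\end{equation}
For (\ref{var}), note that $c_D(x,x)$ is the least mean square error for predicting $F(x)$. The average of the $N$ responses in question has mean square error at most $\delta^2+1/N$.

The dominated form of L\'evy's theorem (Blackwell and Dubins (1962)) is the following. If $\mathcal F_l\uparrow\mathcal F$, $W_l\to W$ almost surely and $E\sup_l|W_l|<\infty$, then $E(W_l|\mathcal F_l)\to E(W|\mathcal F)$ almost surely.

\section{References.}

\begin{itemize}
\item Algoet, P., Gy\"orfi, L. (1999), Strong universal pointwise consistency of some regression function estimates, J. Multivariate Anal. 71, 125-144.
\item Allison, R., Maciazek, T., Stephenson, A. (2026), The theory and practice of highly scalable Gaussian process regression with nearest neighbours, arXiv:2604.07267.
\item Barron, A., Schervish, M.J., Wasserman, L. (1999), The consistency of posterior distributions in nonparametric problems, Ann. Statist. 27, 536-561.
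\item Beurling, A., Deny, J. (1959), Dirichlet spaces, Proc. Nat. Acad. Sci. USA 45, 208-215.
\item Blackwell, D., Dubins, L. (1962), Merging of opinions with increasing information, Ann. Math. Statist. 33, 882-886.
\item Choi, T., Schervish, M.J. (2007), On posterior consistency in nonparametric regression problems, J. Multivariate Anal. 98, 1969-1987.
\item Christmann, A., Steinwart, I. (2007), Consistency and robustness of kernel-based regression in convex risk minimization, Bernoulli 13, 799-819.
\item Coram, M., Lalley, S.P. (2006), Consistency of Bayes estimators of a binary regression function, Ann. Statist. 34, 1233-1269.
\item Devroye, L. (1981), On the almost everywhere convergence of nonparametric regression function estimates, Ann. Statist. 9, 1310-1319.
\item Diaconis, P., Freedman, D. (1986), On the consistency of Bayes estimates, Ann. Statist. 14, 1-26.
\item Diaconis, P., Freedman, D. (1993), Nonparametric binary regression: a Bayesian approach, Ann. Statist. 21, 2108-2137.
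\item Freedman, D. (1965), On the asymptotic behavior of Bayes estimates in the discrete case II, Ann. Math. Statist. 36, 454-456.
\item Ghosal, S., van der Vaart, A. (2017), Fundamentals of Nonparametric Bayesian Inference, Cambridge University Press, Cambridge.
\item Hsuan, F.C. (1979), A stepwise Bayesian procedure, Ann. Statist. 7, 860-868.
\item Jamison, B., Orey, S., Pruitt, W. (1965), Convergence of weighted averages of independent random variables, Z. Wahrsch. Verw. Gebiete 4, 40-44.
\item Koepernik, P., Pfaff, F. (2021), Consistency of Gaussian process regression in metric spaces, J. Mach. Learn. Res. 22.
\item Krengel, U. (1985), Ergodic Theorems, de Gruyter, Berlin.
\item Mourtada, J., Rosasco, L. (2022), An elementary analysis of ridge regression with random design, arXiv:2203.08564.
\item Nogales, A.G. (2022a), Optimal Bayesian estimation of a regression curve, a conditional density, and a conditional distribution, Mathematics 10(8), 1213.
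\item Nogales, A.G. (2022b), Consistency of the Bayes estimator of a regression curve, arXiv:2207.09573.
\item Olevskii, A.M. (1975), Fourier Series with Respect to General Orthogonal Systems, Springer, Berlin.
\item Rogers, W.H., Wagner, T.J. (1978), A finite sample distribution-free performance bound for local discrimination rules, Ann. Statist. 6, 506-514.
\item Schwartz, L. (1965), On Bayes procedures, Z. Wahrsch. Verw. Gebiete 4, 10-26.
\item Stone, C.J. (1977), Consistent nonparametric regression, Ann. Statist. 5, 595-620.
\item van der Vaart, A., van Zanten, H. (2011), Information rates of nonparametric Gaussian process methods, J. Mach. Learn. Res. 12, 2095-2119.
\item Vazquez, E., Bect, J. (2009), Pointwise consistency of the kriging predictor with known mean and covariance functions, arXiv:0912.1479.
\item Walk, H. (2001), Strong universal pointwise consistency of recursive regression estimates, Ann. Inst. Statist. Math. 53, 691-707.
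\end{itemize}

\end{document}
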